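# The Exact Saturation Order of Iterated Local Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constructive feed-forward network (CFN) of Lin, Zeng and Zhang averages the outputs locally and then reapplies the same average to the residuals. It was claimed that $r\ge s$ passes give the minimax rate for $s$-smooth regression functions under every input distribution. We determine what this scheme can achieve with the best possible nonnegative weights. In dimension $d$, one pass saturates at smoothness $2$, and $r\ge2$ passes saturate at exactly $2r+d/2$. No choice of weights exploits more smoothness. We construct weights that attain the resulting rates for every input distribution, up to a constant if $r=1$ and up to an arbitrarily small power of the sample size if $r\ge2$. We also show that the rate claimed for CFN itself fails for every $s>1$.

**Index Terms:** constructive learning, local average, Landweber iteration, saturation, lower bounds.

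## I. Introduction

Averaging nearby outputs is among the simplest ways to learn a function. Its weakness is saturation: beyond a certain order, extra smoothness does not improve the learning rate. A standard remedy is to fit the residuals repeatedly, which is known as twicing, $L_2$ boosting or Landweber iteration. This paper measures how much that remedy can deliver.

### A. Motivations

Let $(x_i,y_i)_{i=1}^m$ be a sample with inputs in $\mathcal X=[0,1]^d$. An *averaging rule* is a family of measurable weights

$$W_i(x)=W_i(x;x_1,\dots,x_m)\ge0,\qquad \sum_iW_i(x)\le1 .$$

Its iterates are $N^0=0$ and

$$N^{k+1}(x)=N^k(x)+\sum_{i=1}^mW_i(x)\big(y_i-N^k(x_i)\big).\tag{1}$$

We call $N^r$ the estimator with $r$ passes. Partitioning, nearest neighbor and nonnegative kernel estimates are averaging rules. So is the first order CFN of [1] with a nondecreasing sigmoid, and (1) is then the $r$th order CFN.

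Theorem 1 of [1] asserts that $r\ge s$ passes give the rate $m^{-2s/(2s+d)}$ with no condition on the input distribution. For kernel smoothers, each pass is known to gain two orders when the input density is smooth and positive [2], [3]. This leaves open how many passes are needed when the input distribution is arbitrary and the weights are chosen as well as possible.

### B. Contributions

Our first contribution is a lower bound for all averaging rules. With $r\ge2$ passes, none exploits smoothness beyond $2r+d/2$. With one pass the limit is $2$.

The second is a matching construction. Consequently, the least number of passes that attains the minimax exponent is

$$1\quad\text{if } s\le2,\qquad\qquad \max\Big\{2,\ \Big\lceil \frac s2-\frac d4\Big\rceil\Big\}\quad\text{if } s>2 .$$

The main idea is to design the final estimator first and then take an $r$th root of its residual matrix. We arrange the signed weights of the final estimator so that this root comes from nonnegative weights.

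The third is a short counterexample to Theorem 1 of [1] for every $s>1$.

### C. Outline

Section II gives the construction. Section III states the results and compares them with earlier work. Section IV treats CFN, Section V contains the remaining proofs, and Section VI concludes.

## II. Construction of the Averaging Rule

The construction has three ingredients: a partition accurate to second order, a hierarchy of local weights, and a matrix root.

Fix $r\ge2$, $0<s<2r+d/2$ and an integer $J\ge2$. Put

$$q=m^{1/(J(2s+d))},\qquad n=q^{dJ}=m^{d/(2s+d)} .$$

Throughout, $m$ is large, and $c,C$ are positive constants depending only on $d,s,r,J$. Let $z(x)\in\mathbf R^D$ list the monomials of degree at most $\lceil s\rceil$, including $1$. For a finitely supported signed measure $\nu$, write $\nu f=\sum_v\nu(v)f(v)$. Inequalities between measures or matrices are entrywise.

### A. Frames and a Second Order Partition

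A *frame* of a nonempty finite set $Q$ is a subset $F$ such that $z(F)$ is a basis of $\operatorname{span}z(Q)$ of largest volume. By Cramer's rule,

$$z(Q)\subset\Gamma(F):=\Big\{\sum_{v\in F}b_vz(v):|b_v|\le1\Big\}.$$

**Lemma 1.** *Every nonempty finite $Q\subset\mathcal X$ has a partition into at most $Cq^d$ sets $R$ with the following properties. First, $\operatorname{diam}R\le Cq^{-1}\operatorname{diam}Q$. Second, for each $x\in R$ and each probability $\nu$ on $R$, there is a probability $\pi$ on $Q$ such that*

$$z(x)-\tfrac13\nu z-\tfrac23\pi z\in Cq^{-2}\operatorname{conv}(\pm z(Q)).$$

### B. Levels and Local Weights

Call the distinct inputs *sites*, and let $\bar y(v)$ be the mean output at a site $v$. Cut $\mathcal X$ into cubes of side $1/\lceil q\rceil$. Group together the sites that lie in the same cube and have multiplicity in the same interval $[a,2a)$, where $a\in\{1,2,4,\dots\}$. There are at most $Cq^d\log m$ groups, and we treat each separately.

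For a group $X$, set

$$\tau_k=\frac{q^{2sk+d(J-k)}}a,\qquad t_k=\lceil\tau_k\rceil,\qquad \beta_0=0,\qquad \beta_k=\min\{1,\sqrt{\tau_k}\}\quad(k\ge1).$$

Note that $|X|\le m/a=n\tau_J$.

Each site receives a level in $\{0,\dots,J\}$. If $\tau_J<1$, all sites of $X$ receive level $0$. Otherwise we grow a tree whose root, of depth $0$, is $X$. A node $Q$ of depth $k\le J-1$ is processed as follows, stopping as soon as no sites remain.

1. Remove a frame of $Q$, then a frame of the remainder, and so on, $t_k$ times in all. The removed sites receive level $k$. Let $\nu_Q$ be the uniform probability on them, let $\Gamma_Q=\Gamma(F)$ for the last frame $F$, and let $Q'$ be the remainder. If $k=J-1$, give level $J$ to all of $Q'$ and stop.
2. Cut $\Gamma_Q$ into at most $Cq^{2D}$ closed *boxes* by dividing each coefficient interval into $\lceil q^2\rceil$ equal parts. Assign each $v\in Q'$ to a box containing $z(v)$. Remove $t_{k+1}$ sites from each box, or all of them if there are fewer. These receive level $k+1$.
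3. Partition the remaining set $Q''$ by Lemma 1. The parts are the children of $Q$.

There are at most $Cq^{dk}$ nodes of depth $k$, each of diameter at most $Cq^{-k}$. Using $|X|\le n\tau_J$ for the last level, we get

$$\#\{\text{sites of level }k\text{ in }X\}\le Cq^{dk+2D}t_k.\tag{2}$$

A site of level $k+1$ lies in $Q'$ for exactly one node $Q$ of depth $k$, which we call its *owner*. For such a node, all $t_k$ frames were removed, and $\Gamma_Q\subset D\,\Gamma(F)$ for each of them. Averaging the $t_k$ resulting representations shows that

$$\text{every vector in }\Gamma_Q\text{ equals }\lambda z\text{ for a signed measure with }|\lambda|\le D^2\nu_Q.\tag{3}$$

We now attach two rows of weights, $B_x$ and $\Lambda_x$, to each site $x$. At level $0$ both vanish. At level $1$, put $B_x=\nu_X$ and $\Lambda_x=0$.

Let $x$ have level $k\ge2$ and owner $R$, and let $Q$ be the parent of $R$. Lemma 1 with $\nu=\nu_R$ gives a probability $\pi$ on $Q''$. Spread the mass that $\pi$ gives to each site uniformly over the $t_{k-1}$ sites removed from its box. Call the result $\pi'$, and put

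$$B_x=\tfrac13\nu_R+\tfrac23\pi' .$$

Then $B_x\le1/t_{k-1}$ and $z(x)-B_xz\in Cq^{-2}\Gamma_Q$. By (3), we can choose $\Lambda_x$ with

$$(B_x+\Lambda_x)z=z(x),\qquad |\Lambda_x|\le Cq^{-2}\nu_Q.\tag{4}$$

The constant coordinate of $z$ shows that $\Lambda_x$ has total mass zero. Every site $v$ in the support of $B_x$ has level $k-1$ and owner $Q$, so $B_v\ge\nu_Q/3$. The matrices with these rows therefore satisfy

$$\Lambda\mathbf 1=0,\qquad|\Lambda|\le Cq^{-2}B^2.\tag{5}$$

### C. The $r$th Root

**Lemma 2.** *Let $r\ge2$, and let the points of a finite set have levels in $\{0,\dots,J\}$. Assume that:*

- *the rows of $B$ vanish at level $0$, and at level $k\ge1$ they are probabilities on level $k-1$;*
- *$\Lambda\mathbf 1=0$ and $|\Lambda|\le\eta B^2$;*
- *$0=\beta_0<\beta_1\le\dots\le\beta_J\le1$, and $\beta_k\ge\theta^r\beta_{k+1}$ for $1\le k<J$, where $0<\theta\le1$.*

*Let $\boldsymbol\beta$ be the diagonal matrix with entry $\beta_k$ at level $k$. Put $L=\boldsymbol\beta(I-B-\Lambda)$ and $c_r=\sin(\pi/r)/\pi$. If $\eta\le4^{-J-1}c_r\theta$, then*

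$$P=I-c_r\int_0^\infty\lambda^{1/r-1}L(\lambda+L)^{-1}\,d\lambda\tag{6}$$

*is a stochastic matrix with diagonal entries $1-\beta_k^{1/r}$, and $(I-P)^r=L$.*

If $\tau_J<1$, we simply take $P=I$. Otherwise the lemma applies with

$$\eta=Cq^{-2},\qquad\theta=\min\{1,q^{-(s-d/2)/r}\}.$$

Indeed, $\tau_{k+1}/\tau_k=q^{2s-d}$, and if $2s\le d$ then $\beta_1=\dots=\beta_J=1$. The condition on $\eta$ holds for large $m$ because $(s-d/2)/r<2$. This is the only use of the assumption $s<2r+d/2$.

It remains to treat points that are not sites. Call a site of level $k$ *regular* if $k\ge2$ and $\beta_k=1$, and *exceptional* otherwise. For exceptional $v$, put $G_v=\{v\}$. For regular $v$, let $Q$ be the parent of its owner. Let $G_v$ consist of the points $x$ in the smallest axis-parallel rectangle containing $Q$ for which $z(x)$ lies in the box of $\Gamma_Q$ assigned to $v$. In both cases $v\in G_v$.

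Suppose a non-site $x$ lies in some $G_v$. Choose such a $v$ of the highest level $k$, and *adopt* $x$ as one more point of level $k$ in the group of $v$. Put $B_x=B_v$ and choose $\Lambda_x$ to satisfy (4). This is possible because $z(x)-z(v)\in2q^{-2}\Gamma_Q$.

Lemma 2 applies to the enlarged matrices. No row of $B$ or $\Lambda$ charges $x$, so the old rows of $P$ are unchanged. Moreover, $P(x,x)=0$ because $\beta_k=1$.

### D. Summary of the Rule

**Algorithm 1.**

- **Step 1 (Grouping).** Group the sites by cube and multiplicity.
- **Step 2 (Levels).** Grow the trees and form $B$ and $\Lambda$.
- **Step 3 (Root).** Compute $P$ from (6) in each group.
- **Step 4 (Weights).** If $x$ is a site or an adopted point, divide $P(x,v)$ equally among the observations at $v$. For all other $x$, set $W_i(x)=0$.
- **Step 5 (Iterating).** Run $r$ passes of (1).

The weights are nonnegative and vanish unless $|x-x_i|\le C/q$. For fixed $m$, all the choices above are subject to semialgebraic conditions. They can therefore be made semialgebraically, which makes the weights measurable.

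In matrix form, (1) reads $N^{k+1}=N^k+P(\bar y-N^k)$. The value of $\bar y$ at an adopted point is irrelevant, since that column of $P$ vanishes. Hence $N^r=(I-L)\bar y$. At a site or adopted point of level $k$, this says

$$N^r(x)=(1-\beta_k)\bar y(x)+\beta_k(B_x+\Lambda_x)\bar y.\tag{7}$$

## III. Theoretical Behavior

### A. Assumptions and Main Result

The observations are independent with law $\rho$. Write $\rho_X$ for the input distribution, $f_\rho$ for the regression function, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

Let $s=u+\gamma$, where $u\ge0$ is an integer and $0<\gamma\le1$. The class $\mathcal F^s$ consists of the functions whose partial derivatives of order at most $u$ are bounded by $1$, and whose derivatives of order $u$ are $\gamma$-Hölder with constant $1$.

**Assumption 1.** $|y|\le1$ almost surely, and $f_\rho\in\mathcal F^s$.

Let $\mathcal M_s$ be the set of such laws. Nothing is assumed about $\rho_X$. The classical minimax bound [4], [5] states that every estimator $\hat f$ satisfies

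$$\sup_{\rho\in\mathcal M_s}\mathbf E\|\hat f-f_\rho\|_\rho^2\ge c\,m^{-2s/(2s+d)}.\tag{8}$$

**Theorem 1.** *Let $d,r\ge1$ and $s>0$. Define*

$$s_1=2,\qquad s_r=2r+\frac d2\quad(r\ge2),\qquad\bar s=\min\{s,s_r\}.$$

*For every $\varepsilon>0$ and all large $m$,*

$$c\,m^{-\frac{2\bar s}{2\bar s+d}}\ \le\ \inf_W\sup_{\rho\in\mathcal M_s}\mathbf E\|N^r-f_\rho\|_\rho^2\ \le\ C_\varepsilon\,m^{-\frac{2\bar s}{2\bar s+d}+\varepsilon},$$

*where the infimum is over all averaging rules and the constants do not depend on $m$. For $r=1$, the upper bound also holds with $\varepsilon=0$.*

The proof also shows how the answer changes when the rules or the distributions are restricted.

**Theorem 2.** *Let $s>0$ and $r\ge2$, and let $m$ be large.*

*(a) Suppose that an averaging rule satisfies $\sum_jW_i(x_j)\le1$ for all $i$, as every rule with a symmetric smoother matrix does. Then the worst-case risk of $N^r$ over $\mathcal M_s$ is at least $c\,m^{-4r/(4r+d)}$.*

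*(b) For every $\varepsilon>0$, there is an averaging rule for which $N^r$ has risk at most $C_\varepsilon m^{-2s/(2s+d)+\varepsilon}$ whenever $\rho\in\mathcal M_s$ and $\rho_X$ has no atoms. The same bound holds for the expected mean squared error at the training inputs.*

### B. Remarks and Comparisons

The term $d/2$ has a simple source. On a grid of spacing $h$, positivity forces a bias of order $h^{2r}$ somewhere. When $r\ge2$, a bias that large can be confined to very few of the $h^{-d}$ grid points, which gains a factor $h^{d/2}$ in $L^2$. Theorem 2(a) shows that symmetric smoothers cannot make this gain.

By Theorem 2(b), repeated inputs are essential to the lower bound for $r\ge2$ when all measurable weights are allowed. They are not essential for weights that are continuous in $(x,x_1,\dots,x_m)$. For such weights and fixed $m$, the risk in our examples is weakly continuous in $\rho_X$. The lower bound then also holds over distributions with smooth positive densities.

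The closest statistical result is due to Park, Lee and Ha [2]; see also Di Marzio and Taylor [3]. For $d=1$, it shows that $r\ge s/2$ passes of the Nadaraya–Watson smoother give the optimal rate at interior points, provided the input density is positive and $(s-1)$-smooth. Theorem 1 needs no density, includes the boundary, and reaches higher smoothness with the same number $r\ge2$ of passes. The price is the factor $m^\varepsilon$. Bühlmann and Yu [6] obtain optimal rates by boosting smoothing splines, with signed weights and a number of passes that grows with $m$.

In approximation theory, the second order barrier for positive operators goes back to Korovkin [7]. Saturation of the iteration (1) is known for particular operators, such as Bernstein's [8]. We know of no earlier determination of the best order over all averaging rules.

Several tools are borrowed. The lower bound combines Korovkin's test functions with the Landau–Kolmogorov inequality for semigroups [9]. Frames are Auerbach-type bases, and removing them repeatedly follows the peeling idea of [10]. Formula (6) is Balakrishnan's fractional power [11]. Lemma 1 rests on the Yomdin–Gromov lemma [12] and the convex coverings of Arya, da Fonseca and Mount [13]. Our one-pass rule matches moments with nonnegative weights, an idea used in [14]. Its analysis uses zonoid regions [15] and Dudley's theorem [16].

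## IV. A Counterexample for CFN

The network $N^r_{n,w}$ of [1] uses centers $\xi_1,\dots,\xi_n$ with separation radius $\delta$ and mesh norm at most $2\delta$. It depends on $x$ only through the partition-based distance $\bar d(\xi_1,x)$. On the Voronoi cell of $\xi_k$, this distance is

$$\bar d(\xi_1,x)=\sum_{j<k}|\xi_j-\xi_{j+1}|+|x-\xi_k|.$$

**Proposition 1.** *Let $\rho_X$ be uniform on $\mathcal X$, and let $f_\rho(x)=x^{(1)}$ be the first coordinate. For all large $n$, every sample, every activation function, and all $w$ and $r$,*

$$\|N^r_{n,w}-f_\rho\|_\rho^2\ge c_d\,n^{-2/d}.$$

*Proof.* Comparing volumes gives $\delta\asymp n^{-1/d}$. At least $c_d\delta^{-d}$ centers lie within $2\delta$ of $[1/4,3/4]^d$. If $\delta\le1/12$, the open $\delta$-ball around each such center lies in $\mathcal X$ and in that center's cell.

On this ball the network is radial about $\xi_k$, while $x^{(1)}-\xi_k^{(1)}$ is orthogonal to all radial functions. The ball therefore contributes at least $c_d\delta^{d+2}$ to the squared error. Summing over the balls proves the claim. ∎

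With the prescribed choice $n\sim m^{d/(2s+d)}$, the risk is at least $c\,m^{-2/(2s+d)}$. This contradicts Theorem 1 of [1] for every $s>1$. The induction there extracts a factor of the mesh norm from the mean value theorem at each pass. However, differentiating $\sigma(w\,\cdot)$ produces a factor $w\gtrsim n^{1/d}$, which cancels that gain.

## V. Proof of Theorems 1 and 2

Let $\mu_m$ be the empirical distribution of the inputs, and put $\zeta(p)=(p,|p|^2)$. For $p,p_j\in[0,1]^d$ and a probability vector $w$, expanding the square gives

$$\Big|\sum_jw_j(p_j-p)\Big|+\sum_jw_j|p_j-p|^2\le C\Big|\sum_jw_j\zeta(p_j)-\zeta(p)\Big|.\tag{9}$$

### A. Lower Bounds

Put $s_*=s_r$ for Theorem 1 and $s_*=2r$ for Theorem 2(a). In view of (8), it suffices to prove a lower bound of $c\,m^{-2s_*/(2s_*+d)}$.

Let $\ell=\lceil m^{1/(2s_*+d)}\rceil$, and let $\rho_X$ be uniform on the grid $\{1/\ell,\dots,1\}^d$. We use the $d+2$ test functions

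$$g\in\{1,\ x^{(1)},\dots,x^{(d)},\ |x|^2\}.$$

For each one, let $y=c_0g(x)\pm\frac12$ with an independent fair sign. These laws belong to $\mathcal M_s$ if $c_0$ is a small constant.

By Chernoff's bound, with probability at least $1/2$ every grid point occurs between $m\ell^{-d}/2$ and $2m\ell^{-d}$ times. Condition on such inputs. Given any averaging rule, define matrices on the grid by

$$P(v,v')=\sum_{i:x_i=v'}W_i(v),\qquad A=I-P.$$

Write $N^r(v)=\sum_iV_i(v)y_i$. Applying (1) to outputs that are functions of the inputs shows that

$$\sum_{i:x_i=v'}V_i(v)=(I-A^r)(v,v').$$

Thus the bias is $-c_0A^rg$. To bound the variance at $v$ from below, apply the Cauchy–Schwarz inequality to the observations at $v$. The sum of the conditional risks over the test functions is then at least

$$c_0^2\sum_g\|A^rg\|_\rho^2+\frac1{8m}\sum_v\big(1-A^r(v,v)\big)^2.\tag{10}$$

Row $v$ of $A$ has $\ell^1$ norm at most $2A(v,v)\le2$. Hence $|A^r(v,v)|\le2^rA(v,v)$. If $A(v,v)\le2^{-r-1}$ for at least half of the grid points, then (10) is at least $c\,\ell^d/m$.

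Suppose instead that $A(v,v)>2^{-r-1}$ for at least half of them. The function $g_v(x)=\ell^{-2}-|x-v|^2$ is nonpositive at every grid point except $v$, so

$$(Ag_v)(v)\ge\ell^{-2}A(v,v).$$

Each $g_v$ is a combination of the test functions with bounded coefficients. Therefore some test function satisfies

$$\|Ag\|_\rho\ge c\,\ell^{-2}.\tag{11}$$

For $r=1$, this already shows that (10) is at least $c\,\ell^{-4}$.

Let $r\ge2$, and take any norm in which $P$ is a contraction. Then $e^{-tA}=e^{-t}e^{tP}$ is a contraction for $t\ge0$, and Taylor's formula gives

$$\Big\|\sum_{j<r}\frac{(-t)^j}{j!}A^jg\Big\|\le\|g\|+t^r\|A^rg\|.$$

Recover the linear coefficient of this polynomial by interpolation at $t=0,T,\dots,(r-1)T$. This yields

$$T\|Ag\|\le C\big(\|g\|+T^r\|A^rg\|\big)\qquad(T>0).\tag{12}$$

The maximum norm is always admissible. Taking $T$ to be a large constant multiple of $\ell^2$ and using (11), we obtain $\|A^rg\|_\infty\ge c\,\ell^{-2r}$. Each grid point has mass $\ell^{-d}$, so

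$$\|A^rg\|_\rho^2\ge c\,\ell^{-4r-d}.$$

Under the hypothesis of Theorem 2(a), the Cauchy–Schwarz inequality shows that $P$ is also a contraction on $L^2(\mu_m)$. That norm is comparable to $\|\cdot\|_\rho$, so (12) gives the stronger bound $\|A^rg\|^2_\rho\ge c\,\ell^{-4r}$.

In every case, (10) is at least $c\min\{\ell^d/m,\ \ell^{-2s_*}\}$. Taking expectations and choosing the worst of the $d+2$ laws proves both lower bounds. ∎

### B. Proof of Lemma 1

We use two published results.

- **Yomdin–Gromov lemma** [12]. Given a semialgebraic family of subsets of $[-1,1]^p$ of dimension at most $d$, there is a constant $C$ such that each member is covered by the images of at most $C$ maps $(0,1)^d\to\mathbf R^p$ of $C^2$ norm at most $C$.
- **Convex coverings** [13]. Let $K\subset\mathbf R^{d+1}$ be a convex body with centroid $0$, and let $0<\eta\le1$. Then $K$ is covered by at most $C_d\eta^{-d/2}$ centrally symmetric convex bodies, each of which lies in $(1+\eta)K$ after dilation by $2$ about its own center.

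Take a frame $F$ of $Q$. Compose $z$ with a linear map that sends the vectors $z(v)$, $v\in F$, to the standard basis of $\mathbf R^F$. This gives a polynomial map $\phi$ of bounded degree such that

$$z(x)=\sum_{v\in F}\phi_v(x)z(v),\qquad|\phi_v(x)|\le1\qquad(x\in Q).$$

The sets $\phi(\mathbf R^d)\cap[-1,1]^F$ have dimension at most $d$. For each value of $|F|\le D$, they form a semialgebraic family indexed by the coefficients of $\phi$. We may therefore split $Q$ into at most $C$ classes, on each of which $\phi(x)=\chi(p_x)$ for a single map $\chi$ of bounded $C^2$ norm and points $p_x\in(0,1)^d$.

Fix a class, and let $K$ be the closed $q^{-2}$-neighborhood of the convex hull of its points $\zeta(p_x)$. Apply the covering theorem about the centroid of $K$, with $\eta=q^{-2}$. Assign each $x$ to a body containing $\zeta(p_x)$. This splits the class into at most $Cq^d$ parts.

Let $x,x'$ lie in the same part. The point $\frac32\zeta(p_x)-\frac12\zeta(p_{x'})$ lies in the doubled body. Since $K$ has bounded diameter, this point is within $Cq^{-2}$ of $\sum_v\pi(v)\zeta(p_v)$ for some probability $\pi$ on the class. Put $\omega=\frac13\delta_{x'}+\frac23\pi$. By (9),

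$$\Big|\sum_v\omega(v)(p_v-p_x)\Big|+\sum_v\omega(v)|p_v-p_x|^2\le Cq^{-2}.\tag{13}$$

Taylor's formula for $\chi$ now gives $|\omega\phi-\phi(x)|\le Cq^{-2}$. This is the second assertion for $\nu=\delta_{x'}$. Averaging over $x'$ gives it for general $\nu$.

Since $\omega(x')\ge1/3$, (13) also gives $|p_x-p_{x'}|\le C/q$, and so $|\phi(x)-\phi(x')|\le C/q$. The vector $z$ contains $1$ and the coordinates, so

$$x-x'=\sum_{v\in F}\big(\phi_v(x)-\phi_v(x')\big)(v-x).$$

The diameter bound follows. ∎

### C. Proof of Lemma 2

Ordered by levels, $L$ is triangular. Its rows at level $0$ vanish, and its other diagonal entries are positive. So $L$ is similar to the direct sum of a zero matrix and a matrix with positive eigenvalues. The identity

$$b^{1/r}=c_r\int_0^\infty\lambda^{1/r-1}\frac b{\lambda+b}\,d\lambda\tag{14}$$

holds for $\operatorname{Re}b>0$ and for $b=0$. By the holomorphic functional calculus, $(I-P)^r=L$. The same identity gives the diagonal of $P$. Also $P\mathbf 1=\mathbf 1$, because $L\mathbf 1=0$.

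It remains to show that the off-diagonal entries are nonnegative. We have $L(\lambda+L)^{-1}=I-\lambda(\lambda+L)^{-1}$ and

$$(\lambda+L)^{-1}=\sum_{p=0}^{J}\big[(\lambda+\boldsymbol\beta)^{-1}\boldsymbol\beta(B+\Lambda)\big]^p(\lambda+\boldsymbol\beta)^{-1}.$$

Thus an off-diagonal entry $P(x,v)$ vanishes unless the levels $k$ of $x$ and $j$ of $v$ satisfy $k>j$.

In that case, consider the sequences $\omega=(k=k_0>k_1>\dots>k_p=j)$ with steps of size one or two. There are at most $2^J$ of them. Let $\Pi_\omega$ be the ordered product with a factor $B$ for each step of size one and a factor $\Lambda$ for each step of size two. Then

$$P(x,v)=c_r\sum_\omega\kappa_\omega\Pi_\omega(x,v),\qquad\kappa_\omega=\int_0^\infty\frac{\lambda^{1/r}}{\lambda+\beta_j}\prod_{i<p}\frac{\beta_{k_i}}{\lambda+\beta_{k_i}}\,d\lambda .$$

For the sequence with unit steps only, $\Pi_\omega=B^{k-j}$. Restricting the integral to $[0,\beta_{j+1}]$ gives

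$$\kappa_\omega\ge2^{-J-2}\beta_{j+1}^{1/r}.$$

For every other sequence, $|\Pi_\omega|\le\eta B^{k-j}$. Keep only the last factor of the product in $\kappa_\omega$, and use $\lambda+\beta_j\ge\lambda$ and (14). Since $k_{p-1}\le j+2$, this gives

$$\kappa_\omega\le c_r^{-1}\beta_{k_{p-1}}^{1/r}\le c_r^{-1}\theta^{-1}\beta_{j+1}^{1/r}.$$

Consequently,

$$P(x,v)\ge c_r\beta_{j+1}^{1/r}\Big(2^{-J-2}-\frac{2^J\eta}{c_r\theta}\Big)B^{k-j}(x,v)\ge0.\qquad∎$$

### D. Bounding Sample Error and Approximation Error

Let $r\ge2$ and $s<s_r$, and use Algorithm 1. Condition on the inputs, and let $x$ be a site or an adopted point of level $k$.

*Sample error.* The means $\bar y(v)$ are independent, with variances at most $1/a$. The weights in (7) have bounded total variation, so the variance of $N^r(x)$ is at most $C/a$. If $x$ is regular or adopted, then $\beta_k=1$ and the variance is at most

$$\frac Ca\Big(\frac1{t_{k-1}}+\frac1{t_{k-2}}\Big)\le Cq^{-2s(k-2)},$$

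because $at_j\ge q^{2sj}$.

*Approximation error.* For $k\ge2$, the measure $B_x+\Lambda_x$ is supported within $Cq^{-(k-2)}$ of $x$. By (4), it reproduces the Taylor polynomial of $f_\rho$ at $x$. The bias is therefore at most $C\beta_kq^{-s(k-2)}$ in absolute value. This bound is immediate for $k=0,1$.

Define $\psi(x)=q^{-2sk}$ for regular and adopted points, and $\psi(x)=\beta_k^2q^{-2sk}+1/a$ for exceptional sites. We have shown that

$$\mathbf E\big[(N^r(x)-f_\rho(x))^2\,\big|\,x_1,\dots,x_m\big]\le Cq^{4s}\psi(x).\tag{15}$$

We next sum $\psi$ over the sample. Each group has at most $Cq^{2D+2s}n$ exceptional sites. If $\tau_J<1$, this follows from $|X|<n$. Otherwise it follows from (2), since $q^{dk}t_k\le2q^{2s}n$ for $k\le1$, and $t_k=1$ at every other exceptional level. Each exceptional site contributes at most $2$ to the sum through the term $1/a$.

For the other term, note that $t_k\beta_k^2\le2\tau_k$. By (2), level $k$ of one group contributes at most

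$$2a\cdot Cq^{dk+2D}t_k\beta_k^2q^{-2sk}\le Cq^{2D}n .$$

Summing over levels and groups gives

$$\sum_{i=1}^m\psi(x_i)\le H,\qquad H:=Cq^{2D+2s+d}\,n\log m.\tag{16}$$

### E. Bounding the Generalization Error

For regular $v$, the set $G_v$ is determined by a node and one of its boxes. After enlarging the constant in $H$, there are thus at most $H$ distinct sets $G_v$ in all.

Each $G_v$ is defined by at most $2D+2d$ polynomial inequalities of degree at most $\lceil s\rceil$. Let $\mathcal U$ be the class of complements of unions of at most $H$ sets of this form. This class does not depend on the sample. By Sauer's lemma, it induces at most $(2m+1)^{CH}$ subsets on any $2m$ points.

We use the following consequence of the relative Vapnik–Chervonenkis inequality [17]. If a class induces at most $S$ subsets on any $2m$ points, then with probability at least $1-1/m$, all its members $U$ satisfy

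$$\rho_X(U)\le2\mu_m(U)+\frac{C\log(mS)}m.$$

Apply this to $\mathcal U$, and separately to the class of singletons. With probability at least $1-2/m$,

$$\rho_X(U)\le2\mu_m(U)+\frac{CH\log m}m\quad(U\in\mathcal U),\tag{17}$$

and every site satisfies $\rho_X(\{v\})\le C\mu_m(\{v\})\log m$. The complementary event contributes at most $C/m$ to the risk, because $|N^r|\le2^r$.

By (15) and (16), the sites contribute at most $Cq^{4s}H\log m/m$.

For the remaining points, let $U_k\in\mathcal U$ be the complement of the union of the sets $G_v$ over all exceptional $v$ and all regular $v$ of level greater than $k$. Any site in $U_k$ is regular and has level at most $k$, so its value of $\psi$ is at least $q^{-2sk}$. Hence

$$\mu_m(U_1)=0,\qquad q^{-2sk}\mu_m(U_k)\le H/m .$$

A point adopted at level $k$ lies in $U_k$. A non-site that is not adopted lies in $U_1$ and has error at most $1$. By (15) and (17), the non-sites contribute at most

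$$\rho_X(U_1)+Cq^{4s}\sum_{k=2}^Jq^{-2sk}\rho_X(U_k)\le\frac{Cq^{4s}H\log m}m .$$

Altogether,

$$\mathbf E\|N^r-f_\rho\|_\rho^2\le C\,q^{2D+6s+d}\,m^{-2s/(2s+d)}\log^2m .$$

The exponent of $q$ does not depend on $J$, and $q=m^{1/(J(2s+d))}$. Taking $J$ large proves the upper bound for $s<s_r$.

For $s\ge s_r$, run the construction with a smoothness $s'<s_r$ close enough to $s_r$. This is legitimate because the proof uses only $|y|\le1$ and a Taylor remainder bounded by $C|x-x'|^{s'}$.

If $\rho_X$ has no atoms, then almost surely $a=1$ in every group. In that case $\beta_1=\dots=\beta_J=1$, so Lemma 2 applies with $\theta=1$ for every $s$. Set the weights to zero on samples with ties. The same proof then gives Theorem 2(b), and its last sentence follows from (15) and (16). ∎

### F. The Upper Bound for One Pass

It suffices to treat $s\le2$. Put $h=m^{-1/(2s+d)}$ and $b=mh^d=h^{-2s}$. Let $W(x)$ be the unique probability vector $w$ that minimizes

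$$h^{-4}|\Delta|^2+b\sum_iw_i^2,\qquad\text{where }\Delta=\sum_iw_i\zeta(x_i)-\zeta(x).$$

Call the minimum $\Psi$. By (9), Taylor's formula and Jensen's inequality, the squared bias is at most $C|\Delta|^s$. The variance is at most $\sum_iw_i^2$, and the squared error never exceeds $4$. The conditional mean squared error at $x$ is therefore at most

$$Ch^{2s}\big(1+\min\{\Psi,2b\}\big).$$

It remains to show that $\mathbf E\min\{\Psi,2b\}\le C$ when $x=x_0$ is an independent input.

For a list of vectors and an integer $t\ge1$, let $Z_t$ be the set of their convex combinations with all weights at most $1/t$. Its support function in a direction $e$ is the mean of the $t$ largest inner products with $e$.

Write $\zeta_i=\zeta(x_i)$ for $0\le i\le m$, and fix $1\le t\le m$ and $0<\eta\le1$. Call $i$ *bad* if $\zeta_i$ is farther than $\eta$ from the set $Z_t$ of the other $m$ vectors. Let $Z$ be the set $Z_{t+1}$ of all $m+1$ vectors.

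If $i$ is bad, some unit vector $e$ satisfies $e\cdot\zeta_i>\alpha+\eta$, where $\alpha$ is the mean of the $t$ largest values $e\cdot\zeta_j$ with $j\ne i$. The support function of $Z$ at $e$ is then $(e\cdot\zeta_i+t\alpha)/(t+1)$. Hence $\operatorname{dist}(\zeta_i,Z)>\eta/2$.

Dudley's theorem [16] states that a compact convex set of bounded diameter in $\mathbf R^{d+1}$ is contained in an intersection of at most $C\eta^{-d/2}$ closed half-spaces that lies within distance $\eta/2$ of it. Apply this to $Z$. Every bad vector lies outside one of these half-spaces. Each half-space omits at most $t$ of the vectors, because the mean of any $t+1$ of them lies in $Z$. By exchangeability,

$$\mathbf P\{0\text{ is bad}\}\le Ct\eta^{-d/2}/m.$$

For $1\le\lambda\le b$, take $t=\lceil b/\lambda\rceil$ and $\eta=h^2\sqrt\lambda\le1$. If $0$ is not bad, then $\Psi\le2\lambda$. Thus

$$\mathbf P\{\Psi>2\lambda\}\le C\lambda^{-1-d/4}.$$

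Integrating over $\lambda$ gives $\mathbf E\min\{\Psi,2b\}\le C$. This completes the proof of Theorem 1. ∎

## VI. Conclusion

Residual iteration does not remove the saturation of CFN. With the best nonnegative weights, it raises the saturation order from $2$ for one pass to $2r+d/2$ for $r\ge2$ passes, and no averaging rule goes further.

Our rule for $r\ge2$ is designed to locate this limit. It depends on $s$ and $r$, it is not a sigmoidal network, and we make no claim about its practical performance. We have not determined whether the factor $m^\varepsilon$ can be removed, or whether symmetric rules can reach order $2r$ for every input distribution.
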